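# From One Scalar Contrast to Finite-Sample Certificates

Claude

*Autonomous unpublished manuscript*

### A Short Proof of Huh's Validity and Resolution Theorem for Constrained Dynamic Portfolios

**Abstract.** Huh (2026) showed that a simulated primal–dual gap can certify how close a portfolio policy is to the optimum and which constraints bind there. The setting is a log-Euler market with polyhedral controls and CRRA risk aversion above one. We give a short, self-contained proof of the finite-sample validity and resolution theorem of that paper. Under the same quadratic-growth and variance hypotheses, each policy statement follows from one tail of one scalar contrast. The failure probabilities $\alpha_{\mathcal R}+\alpha_W$ and $2\alpha_{\mathcal R}+2\alpha_W$ both improve to $\max\{\alpha_{\mathcal R},\alpha_W\}$. Binding constraints are identified by averaging two policies, without multipliers. The market coefficients are taken to be unaffected by the policy. For policy-dependent coefficients the dual bound itself can fail, and we prove the theorem whenever that bound holds and the optimal multipliers assumed by Huh exist.

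**Keywords:** policy verification; binding constraints; duality gap; Fieller's method; Cantelli's inequality.

## 1 Introduction

A numerical portfolio rule is usually deployed without knowledge of the optimal one. Duality places the optimal value $V^\star$ between the value $J(\pi)$ of the rule and a computable number $D$. Huh (2026) turns this bracket into two tests, one for the distance to the optimal policy and one for the activity of a constraint. Theorem 5 of that paper, its main finite-sample result, states that the tests are valid and gives the number of paths that makes them succeed.

The policy test estimates two means, the residual $\mathcal R=D-J(\pi)$ and a curvature weight $\mathcal W$. It reports an upper bound $U_{\mathcal R}$ for the first and a lower bound $L_W$ for the second. The original proof controls both tails of both estimates and intersects the four events. However, the policy distance is bounded through the single number $a_0=\mathcal R/\mathcal W$. We therefore study only the contrast

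$$
T_a=aL_W-U_{\mathcal R},
\qquad
\begin{cases}
\text{upper tail at } a=a_0 &\Longrightarrow\ \text{validity},\\
\text{lower tail at the target value of } a &\Longrightarrow\ \text{power}.
\end{cases}
$$

Standard deviation is subadditive, so the Cantelli radii of the two estimates add up to a Cantelli radius for $T_a$. No union bound is needed.

The face test rests on an equally short observation. Expected utility is concave in the policy. Suppose that a policy violates only one constraint and beats the dual bound. Then every nontrivial average of it with an optimal policy beats the optimum, and so must violate that constraint too. The optimal policy is a limit of these averages, so it lies on the face.

**Relation to dual bounds and gap certificates.** The dual construction goes back to Cvitanić and Karatzas (1992), and Haugh, Kogan, and Wang (2006) use it to evaluate policies. Converting a duality gap into a region containing the optimizer is familiar from safe screening (Fercoq, Gramfort, and Salmon, 2015). The compensated residual, both tests, and the theorem are due to Huh (2026), whose proof is the only earlier one we know. We keep three elementary steps from that proof and write them out: a Gaussian computation with Fenchel's inequality, an application of Cauchy–Schwarz, and a union bound over the tested faces. Our averaging step is the classical principle that a slack constraint of a concave program can be dropped; compare Theil and van de Panne (1960).

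**Relation to inference for ratios of means.** Testing a ratio through a linear contrast is the idea of Fieller (1954). Von Luxburg and Franz (2009) develop it for general distributions and also analyze the quotient of two separate confidence intervals by a union bound. Huh's argument is of the second kind. We observe that, with Cantelli radii, the same reported bound can be analyzed in the first way. The radius $\sqrt{(1-\delta)/\delta}\,\operatorname{sd}$ for a linear combination also underlies worst-case value-at-risk (El Ghaoui, Oks, and Oustry, 2003). Derumigny, Girard, and Guyonvarch (2019) give other nonasymptotic intervals for ratios. None of these tools is new.

**Contributions.**

1. **One tail per policy statement.** Under quadratic growth and known variance bounds, validity and power each follow from one use of Cantelli's inequality. The test is unchanged and its failure bounds are smaller.
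2. **Faces without sensitivity analysis.** When the policy does not affect the coefficients, the binding conclusion needs no multiplier, constraint qualification, or complementary slackness.

**Scope.** As in the source, the results concern a fixed grid and a primal–dual pair frozen before sampling. Quadratic growth and the variance bounds are hypotheses, there and here. We do not revisit the model-specific curvature estimates or the experiments. The Electronic Companion treats policy-dependent coefficients and contains every proof. No result of Huh (2026) is used as an input.

## 2 Grid market and feasible policies

Fix a step $h>0$ and a filtration $(\mathcal F_k)_{k=0}^K$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The shock $\zeta_{k+1}\sim N(0,hI)$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. The interest rate $r_k$, excess return $b_k\in\mathbb R^n$, and loading matrix $A_k$ are $\mathcal F_k$-measurable, with $\Sigma_k=A_kA_k^\top\succ0$.

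A policy is an adapted process $(\pi_k)$ in $\mathbb R^n$. It is *feasible* if it takes values in the nonempty polyhedron $\mathcal K=\{p:\Gamma p\le g\}$. Its wealth satisfies $X_0=x_0>0$ and

$$
X_{k+1}=X_k\exp\Big(\big[r_k+\pi_k^\top b_k-\tfrac12\pi_k^\top\Sigma_k\pi_k\big]h+\pi_k^\top A_k\zeta_{k+1}\Big).\tag{1}
$$

For $\gamma>1$, put

$$
U(x)=\frac{x^{1-\gamma}-1}{1-\gamma},\qquad
U^\star(z)=\sup_{x>0}\{U(x)-zx\},\qquad
J(\pi)=\mathbb E\,U(X_K),
$$

and let $V^\star$ be the supremum of $J$ over feasible policies. On $(0,\infty)$, both $U$ and $U^\star$ are at most $1/(\gamma-1)$. Their expectations therefore exist in $[-\infty,\infty)$.

The processes $r,b,A$ are the same for all policies. This is the case in every market studied by Huh, and it is what allows one dual value to bound all policies. Huh's notation also permits the coefficients to depend on wealth. Section S1 shows that the bound, and with it the theorem, can then fail. It also proves the theorem in that case once the bound and the source's multipliers are granted.

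## 3 Duality and the compensated residual

Fix $y>0$ and an adapted vector process $\mu_k\ge0$, with one coordinate for each row of $\Gamma$. Set $\theta_k=A_k^\top\Sigma_k^{-1}(b_k-\Gamma^\top\mu_k)$ and

$$
H_0=1,\qquad
H_{k+1}=H_k\exp\Big(-(r_k+g^\top\mu_k)h-\theta_k^\top\zeta_{k+1}-\tfrac h2|\theta_k|^2\Big)\Lambda_{k+1}.\tag{2}
$$

The optional factor $\Lambda_{k+1}>0$ is $\mathcal F_{k+1}$-measurable. Given $\mathcal F_k$, it has mean one and is independent of the return shock $A_k\zeta_{k+1}$. The dual value is

$$
D=\mathbb E\,U^\star(yH_K)+yx_0.
$$

For a feasible policy, let $\kappa_k=\mu_k^\top(g-\Gamma\pi_k)\ge0$ and define

$$
\mathcal B_k=H_kX_k+\sum_{l<k}H_lX_l\,(1-e^{-h\kappa_l}),
\qquad
Z^{\rm gap}=U^\star(yH_K)+y\mathcal B_K-U(X_K).\tag{3}
$$

The variable $Z^{\rm gap}$ is Huh's compensated residual with its terms regrouped.

**Lemma 1 (Budget martingale).** *For every feasible policy, $\mathcal B$ is a martingale starting at $x_0$, and $Z^{\rm gap}\ge0$. Hence $V^\star\le D$, and $\mathbb E Z^{\rm gap}=D-J(\pi)$ whenever $J(\pi)$ is finite.*

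From now on, $\pi$ is the deployed feasible feedback policy. We take its value to be finite, so that the residual $\mathcal R=D-J(\pi)$ is a real number.

## 4 From the residual to policy and face certificates

### 4.1 Policy distance through one ratio

Let $\rho$ be a measure on the time–state space with mass $\mathcal W\in(0,\infty)$. In applications it is a weighted occupancy measure of $\pi$. The policy statements use the following hypothesis, which is Assumption 1 of Huh (2026).

**Assumption 1 (Quadratic growth).** *For some optimal feedback policy $\pi^\star$ and some measurable field $\mathsf C\succ0$,*

$$
V^\star-J(\pi)\ \ge\ \frac12\int(\pi-\pi^\star)^\top\mathsf C\,(\pi-\pi^\star)\,d\rho .
$$

For a direction $v$, write

$$
\|u\|_{\bar\rho,v}^2=\frac1{\mathcal W}\int(v^\top u)^2\,d\rho,
\qquad
\chi_v=\operatorname*{ess\,sup}_{\rho}\ v^\top\mathsf C^{-1}v .
$$

We consider directions with $0<\chi_v<\infty$ and tolerances $\tau>0$, and set

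$$
a_0=\frac{\mathcal R}{\mathcal W},\qquad
a_{\tau,v}=\frac{\tau^2}{2\chi_v},\qquad
\Delta_{\tau,v}=a_{\tau,v}\mathcal W-\mathcal R=(a_{\tau,v}-a_0)\mathcal W .
$$

**Lemma 2 (Ratio criterion).** *Under Assumption 1, if $a_0\le a_{\tau,v}$, then $\|\pi-\pi^\star\|_{\bar\rho,v}\le\tau$.*

### 4.2 Binding faces through one segment

A tested triple $i=(s,j,\varepsilon)$ consists of a time–state point $s$ at some date $k$, a row $j$ of $\Gamma$, and a relaxation $\varepsilon>0$. Restart the market at $s$, with trivial initial information, $H_k=1$, and a fixed dual pair. Let $J_s$, $V_s$, $D_s$, and $Z_s^{\rm gap}$ be the restarted versions of $J$, $V^\star$, $D$, and $Z^{\rm gap}$. Again $J_s(\pi)$ is taken to be finite.

The relaxed problem replaces $\Gamma_j\pi_k\le g_j$ by $\Gamma_j\pi_k\le g_j+\varepsilon$ at date $k$ only. Let $V_s^j(\varepsilon)$ be its optimal value, and fix any policy $\pi^i$ that is feasible for it. Running $\pi^i$ and $\pi$ on the same shocks gives the paired statistic and its mean,

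$$
Z_i^{\rm face}=U(X_K^{\pi^i})-U(X_K^{\pi})-Z_s^{\rm gap},
\qquad
m_i=\mathbb E_s Z_i^{\rm face}.
$$

**Lemma 3 (Segment criterion).** *If $m_i>0$, then every policy $\pi^\star$ that is optimal from $s$ satisfies $\Gamma_j\pi_k^\star=g_j$. Moreover, $m_i\le\varepsilon\lambda$ for every optimal multiplier $\lambda$, that is, every supergradient of $V_s^j$ at zero.*

### 4.3 Statistical certification

Let $\widehat{\mathcal R}$ be the average of $N_{\mathcal R}$ independent copies of $Z^{\rm gap}$. Let $\widehat{\mathcal W}$ be the average of $N_W$ independent copies of an observation $W$ with mean $\mathcal W$. Let $\widehat m_i$ be the average of $N_i$ independent copies of $Z_i^{\rm face}$. Different samples may depend on one another in any way.

**Theorem 1 (Validity and resolution; Huh, 2026, Theorem 5, with smaller failure bounds).** *In the market of Section 2, suppose that Assumption 1 holds, $\operatorname{Var}Z^{\rm gap}\le v_{\rm gap}$, and $\operatorname{Var}W\le v_W$. Fix $\alpha_{\mathcal R},\alpha_W\in(0,1)$, let $\delta=\max\{\alpha_{\mathcal R},\alpha_W\}$, and put*

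$$
c_{\mathcal R}=\sqrt{\frac{v_{\rm gap}(1-\alpha_{\mathcal R})}{N_{\mathcal R}\,\alpha_{\mathcal R}}},\quad
c_W=\sqrt{\frac{v_W(1-\alpha_W)}{N_W\,\alpha_W}},\quad
U_{\mathcal R}=\widehat{\mathcal R}+c_{\mathcal R},\quad
L_W=\widehat{\mathcal W}-c_W .
$$

*(i) Validity. With probability at least $1-\delta$, simultaneously for all $\tau$ and $v$,*

$$
L_W>0\ \text{ and }\ U_{\mathcal R}\le a_{\tau,v}L_W
\quad\Longrightarrow\quad
\|\pi-\pi^\star\|_{\bar\rho,v}\le\tau .\tag{4}
$$

*(ii) Resolution power. Suppose that*

$$
2c_{\mathcal R}+2a_{\tau,v}c_W<\Delta_{\tau,v}.\tag{5}
$$

*Then the conclusion of (4) is true, and its premise holds with probability at least $1-\delta$. When $\Delta_{\tau,v}>0$ and $N_{\mathcal R}=N_W=N$, condition (5) is equivalent to*

$$
N>\frac4{\Delta_{\tau,v}^2}\left(\sqrt{\frac{v_{\rm gap}(1-\alpha_{\mathcal R})}{\alpha_{\mathcal R}}}+a_{\tau,v}\sqrt{\frac{v_W(1-\alpha_W)}{\alpha_W}}\right)^2 .\tag{6}
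$$

*(iii) Active faces. This part uses neither Assumption 1 nor the two variance bounds above. Fix $M$ triples and $\alpha\in(0,1)$, and let $\beta=\alpha/(2M)$. For each triple with a variance bound $\operatorname{Var}Z_i^{\rm face}\le v_i$, put*

$$
c_i=\sqrt{\frac{v_i(1-\beta)}{N_i\,\beta}},\qquad L_i=\widehat m_i-c_i .
$$

*With probability at least $1-\alpha$, all these bounds satisfy $L_i\le m_i$, and $L_i>0$ for every triple with $m_i>2c_i$. For $m_i>0$, the last condition is equivalent to*

$$
N_i>\frac{4v_i(1-\beta)}{\beta\,m_i^2}.\tag{7}
$$

*On the same event, every triple with $L_i>0$ is correctly certified: its row binds, and $L_i/\varepsilon$ is a positive lower bound for every optimal multiplier.*

Huh states (i) with probability $1-\alpha_{\mathcal R}-\alpha_W$ and (ii) with probability $1-2\alpha_{\mathcal R}-2\alpha_W$, for levels in $(0,1/2)$. Both numbers are smaller than $1-\delta$. The statistics and conditions (5)–(7) are unchanged, so the original conclusions follow.

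*Remark 1 (Path budget).* To guarantee power $1-\eta$ with equal levels, the original bound requires $\alpha_{\mathcal R}=\alpha_W=\eta/4$. Theorem 1 allows $\alpha_{\mathcal R}=\alpha_W=\eta$. This divides the right side of (6) by $(4-\eta)/(1-\eta)>4$.

## 5 Discussion and conclusion

The two proofs differ as follows.

| Step | Huh (2026) | Present proof |
|---|---|---|
| Policy validity | Two tail events and a union bound | One tail of $T_{a_0}$ |
| Policy power | Four tail events and a union bound | One tail of $T_{a_{\tau,v}}$ |
| Conclusion of (4) under (5) | Taken from the validity event | Deterministic |
| Binding face | Concavity of the relaxed value, a multiplier under a constraint qualification, complementary slackness | An average of two policies |

The statistical saving comes from proving only what the certificate asserts. The event in part (i) need not give both $\mathcal R\le U_{\mathcal R}$ and $\mathcal W\ge L_W$. It bounds the ratio $\mathcal R/\mathcal W$, and the directional policy radius depends on the two means only through that ratio.

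---

# Electronic Companion

Section S1 concerns policy-dependent coefficients and is not needed for Theorem 1. Section S2 contains the whole proof.

## S1 Additional details: policy-dependent coefficients

Suppose that the coefficients may depend on wealth, and compute $H$ and $D$ along the deployed policy.

**The dual bound can fail.** Take $K=2$, $n=1$, $\mathcal K=[0,1]$, $A_k=1$, $b_k=0$, $x_0=1$, $r_0=0$, and $r_1=\min\{1,|\log X_1|\}$. For $\pi=0$, $\mu=0$, $\Lambda=1$, and $y=1$, we get $H=X=1$. Hence $Z^{\rm gap}=0$ and $D=J(\pi)=0$.

At date 1 the optimal action is zero. A first action $p$ then has value

$$
\mathbb E\,U\big(e^{\ell+h\min\{1,|\ell|\}}\big),\qquad \ell=p\zeta_1-\tfrac12hp^2 .
$$

By dominated convergence, this is continuous on $[0,1]$ with right derivative $h\,\mathbb E|\zeta_1|>0$ at zero. So an optimum exists, $\pi_0^\star>0$, and $V^\star>D$.

Assumption 1 holds with $\rho$ the occupancy measure of $\pi$ and $\mathsf C$ a small constant. With $W\equiv\mathcal W$ and $v_{\rm gap}=v_W=0$, the premise of (4) holds for every $\tau$, while its conclusion fails for small $\tau$. Some condition securing $V^\star\le D$ is therefore necessary in any version of the theorem.

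**The theorem holds when the bound does.** Assume $V^\star\le D$ and $V_s\le D_s$, both of which the original proof uses. For the face statement, assume as Huh does that each tested row has an optimal Lagrange multiplier. This is a number $\lambda\ge0$ such that

$$
J_s(\tilde\pi)\le V_s+\lambda(\Gamma_j\tilde\pi_k-g_j)
$$

for every policy $\tilde\pi$ obeying all the other constraints.

Section S2 uses policy independence only twice. The first use gives the dual bounds, which are now assumed. The second gives the binding conclusion of Lemma 3, which now follows by two substitutions. If $m_i>0$, then (S2) below and the choice $\tilde\pi=\pi^i$ give $0<m_i\le\varepsilon\lambda$. Since $\lambda>0$, the choice $\tilde\pi=\pi^\star$ gives $\Gamma_j\pi_k^\star\ge g_j$, and feasibility gives equality. All of Theorem 1 thus holds in this setting too.

## S2 Full proofs

### S2.1 Proof of Lemma 1

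Let $u_k=A_k^\top\pi_k-\theta_k$. Multiply (1) by (2), complete the square, and use $A_k\theta_k=b_k-\Gamma^\top\mu_k$. This gives

$$
H_{k+1}X_{k+1}=H_kX_k\,e^{-h\kappa_k}\cdot e^{u_k^\top\zeta_{k+1}-h|u_k|^2/2}\cdot\Lambda_{k+1}.\tag{S1}
$$

Given $\mathcal F_k$, the last two factors have mean one. They are conditionally independent because $u_k$ lies in the range of $A_k^\top$. Thus $\mathbb E_k[H_{k+1}X_{k+1}]=H_kX_ke^{-h\kappa_k}$, which says that $\mathbb E_k\mathcal B_{k+1}=\mathcal B_k$. Since $\mathcal B\ge0$ and $\mathcal B_0=x_0$, it is a martingale with mean $x_0$.

By the definition of $U^\star$ and the inequality $H_KX_K\le\mathcal B_K$,

$$
U(X_K)\le U^\star(yH_K)+y\mathcal B_K .
$$

This is $Z^{\rm gap}\ge0$. The two sides have expectations $J(\pi)$ and $D$, and taking the supremum over feasible policies gives $V^\star\le D$. If $J(\pi)$ is finite, both sides are integrable and their difference has mean $D-J(\pi)$. ∎

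### S2.2 Proof of Lemma 2

Put $z=\pi-\pi^\star$. Cauchy–Schwarz gives $(v^\top z)^2\le\chi_v\,z^\top\mathsf Cz$ almost everywhere. Integrating, and using Assumption 1 and $V^\star\le D$,

$$
\|z\|_{\bar\rho,v}^2\le\frac{2\chi_v\,(V^\star-J(\pi))}{\mathcal W}\le2\chi_va_0\le2\chi_va_{\tau,v}=\tau^2 .\qquad∎
$$

### S2.3 Proof of Lemma 3

Lemma 1, applied to the restarted market, gives

$$
m_i=J_s(\pi^i)-D_s\le J_s(\pi^i)-V_s .\tag{S2}
$$

The right side is at most $V_s^j(\varepsilon)-V_s^j(0)$, which is at most $\varepsilon\lambda$ for any supergradient $\lambda$.

By (1), $\log X_K$ is a concave function of the actions on each path. The map $z\mapsto U(e^z)$ is increasing and concave because $\gamma>1$. Hence $J_s$ is concave on adapted action processes.

Now let $m_i>0$, let $\pi^\star$ be optimal from $s$, and let $0<t\le1$. By concavity and (S2), the process $(1-t)\pi^\star+t\pi^i$ has value at least $V_s+tm_i>V_s$, so it is infeasible. The only constraint it can violate is row $j$ at date $k$. Therefore

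$$
(1-t)\,\Gamma_j\pi_k^\star+t\,\Gamma_j\pi_k^i>g_j .
$$

Letting $t\downarrow0$ gives $\Gamma_j\pi_k^\star\ge g_j$, and feasibility gives equality. ∎

### S2.4 Proof of Theorem 1

We use the inequality of Cantelli (1929) in the following form. For $c\ge0$ and $q\in(0,1)$,

$$
\operatorname{sd}(T)\le c\sqrt{\frac q{1-q}}
\quad\Longrightarrow\quad
\Pr(T>\mathbb ET+c)\le q\ \text{ and }\ \Pr(T<\mathbb ET-c)\le q.\tag{S3}
$$

This is trivial for $c=0$. Otherwise, with $\xi=\pm(T-\mathbb ET)/c$, Markov's inequality gives $\Pr(\xi>1)\le\mathbb E[(q+(1-q)\xi)^2]\le q^2+q(1-q)=q$.

For $a\ge0$, let $T_a=aL_W-U_{\mathcal R}$ and $c(a)=c_{\mathcal R}+ac_W$. By Lemma 1, the triangle inequality in $L^2$, and the monotonicity of $q/(1-q)$,

$$
\mathbb ET_a=(a-a_0)\mathcal W-c(a),
\qquad
\operatorname{sd}(T_a)\le\operatorname{sd}(\widehat{\mathcal R})+a\operatorname{sd}(\widehat{\mathcal W})\le c(a)\sqrt{\frac\delta{1-\delta}} .
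$$

So (S3) applies to $T_a$ with $c=c(a)$ and $q=\delta$.

*(i)* Take $a=a_0$. With probability at least $1-\delta$, we have $T_{a_0}\le0$, an event that involves neither $\tau$ nor $v$. On it, the premise of (4) gives $a_0L_W\le U_{\mathcal R}\le a_{\tau,v}L_W$ with $L_W>0$. Hence $a_0\le a_{\tau,v}$, and Lemma 2 applies.

*(ii)* Take $a=a_{\tau,v}$. Condition (5) forces $a>a_0$, so Lemma 2 gives the conclusion of (4). With probability at least $1-\delta$, we have $T_a\ge\Delta_{\tau,v}-2c(a)>0$. Since $Z^{\rm gap}\ge0$ on every path, this means $aL_W>U_{\mathcal R}\ge0$, which implies the premise of (4). Solving (5) for $N$ gives (6).

*(iii)* Apply (S3) to each $\widehat m_i$ with $c=c_i$ and $q=\beta$. Outside an event of probability at most $2M\beta=\alpha$, every bound satisfies $m_i-2c_i\le L_i\le m_i$. Thus $m_i>2c_i$ implies $L_i>0$. In turn, $L_i>0$ implies $m_i>0$, so Lemma 3 shows that the row binds and that $L_i/\varepsilon\le\lambda$. Solving $m_i>2c_i$ for $N_i$ gives (7). ∎

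## References

Cantelli, F. P. (1929). Sui confini della probabilità. *Atti del Congresso Internazionale dei Matematici (Bologna, 1928)* 6, 47–59.

Cvitanić, J., and I. Karatzas (1992). Convex duality in constrained portfolio optimization. *Annals of Applied Probability* 2, 767–818.

Derumigny, A., L. Girard, and Y. Guyonvarch (2019). On the construction of confidence intervals for ratios of expectations. arXiv:1904.07111.

El Ghaoui, L., M. Oks, and F. Oustry (2003). Worst-case value-at-risk and robust portfolio optimization: A conic programming approach. *Operations Research* 51, 543–556.

Fercoq, O., A. Gramfort, and J. Salmon (2015). Mind the duality gap: Safer rules for the Lasso. arXiv:1505.03410.

Fieller, E. C. (1954). Some problems in interval estimation. *Journal of the Royal Statistical Society, Series B* 16, 175–185.

Haugh, M. B., L. Kogan, and J. Wang (2006). Evaluating portfolio policies: A duality approach. *Operations Research* 54, 405–418.

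Huh, J. (2026). From value bounds to policy-distance and active-face certificates: Same-grid duality for constrained dynamic portfolios. arXiv:2608.05901.

Theil, H., and C. van de Panne (1960). Quadratic programming as an extension of classical quadratic maximization. *Management Science* 7, 1–20.

von Luxburg, U., and V. H. Franz (2009). A geometric approach to confidence sets for ratios: Fieller's theorem, generalizations and bootstrap. *Statistica Sinica* 19, 1095–1117.
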